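# A short proof for the inverse 1-median problem in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the inverse 1-median problem, customer weights are to be changed within given nonnegative bounds so that a prescribed point becomes a 1-median. Each unit of increase or decrease has a nonnegative cost, and the total cost is to be minimized. Burkard, Pleschiutschnig and Zhang showed that in the plane with the Manhattan metric a greedy algorithm solves this problem in $O(n\log n)$ time. We give a short, elementary proof of their theorem. At most two of the four open axis-parallel half-planes at the prescribed point can each carry more than half of the weight. Adding the optimality conditions of these two half-planes shows that the greedy algorithm finds an optimal solution whenever a feasible one exists. The corresponding results for the planar $l_\infty$-norm and for trees follow as well.

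*MSC:* 90B80; 90B85; 90C27

*Keywords:* Location problem; 1-Median; Inverse optimization; Greedy algorithm; Manhattan metric

## 1. Introduction and problem statement

Inverse location problems ask for the cheapest change of the data that makes a given facility optimal. In 2004, Burkard, Pleschiutschnig and Zhang [3] introduced inverse median problems with variable weights. They gave greedy $O(n\log n)$ algorithms for trees and, as their main result, for the plane with the Manhattan metric [3, Proposition 3.6]. Later, Galavii [5] reduced the running time on trees to $O(n)$, and Burkard et al. [2] treated Euclidean distances. Afrashteh et al. [1] obtained linear time algorithms for a variant in which a profit is maximized. The Manhattan problem is also a linear program with four constraints besides the bounds on the variables, so the linear time methods based on multidimensional search [9,10] apply to it. These methods are considerably more involved, and they do not show that the greedy algorithm is correct.

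The only correctness proof of the planar greedy algorithm known to us is the original one, which has three stages. First, the net change is shown to equal the optimality gap in some optimal solution, by a case analysis of the dual linear program and a perturbation argument [3, Lemma 3.3 and Appendix]. A second case analysis fixes the direction in which each weight moves [3, Lemma 3.4]. Finally, the reduced linear program is shown to be solvable greedily [3, Lemma 3.5].

In this paper we replace all three stages by one inequality, Lemma 2.2. It compares the greedy solution directly with an *arbitrary* feasible solution, so optimal solutions need not be brought into a normal form first. The algorithm and the notion of the optimality gap are due to [3], and the optimality condition in Lemma 2.1 is classical. The concluding summation by parts is the usual device for greedy algorithms, familiar from Edmonds [4]. Our contribution is Lemma 2.2 with its proof. No result of the cited papers is assumed.

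Let customers $P_i$, $i\in N:=\{1,\dots,n\}$, and a point $P_0$ be given. The point $P_0$ may coincide with a customer, which covers the convention of [3] that $P_0$ has a weight of its own. Customer $i$ has a weight $w_i$ with bounds $0\le \underline w_i\le w_i\le \bar w_i$. Raising this weight costs $c_i\ge0$ per unit, and lowering it costs $d_i\ge 0$ per unit. A vector $z\in\mathbb R^n$ is *feasible* if $\underline w_i\le z_i\le\bar w_i$ for all $i$ and $P_0$ is a 1-median for the weights $z$, that is, $P_0$ minimizes $\sum_i z_i\operatorname{dist}(P_i,P)$ over all points $P$. We write $a^+:=\max(a,0)$ and $z(S):=\sum_{i\in S}z_i$.

**Inverse 1-median problem.** *Find a feasible vector $z$ of minimum cost*
$$C(z):=\sum_{i=1}^n\bigl(c_i(z_i-w_i)^++d_i(w_i-z_i)^+\bigr),$$
*or report that no feasible vector exists.*

Section 2 contains the complete proof for the Manhattan metric. Its subsections transfer the result to the $l_\infty$-norm and to trees, and explain why the argument stops at dimension two. Running times count arithmetic operations and comparisons.

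## 2. The inverse 1-median problem in the plane

Let $P_i=(x_i,y_i)$, and let distances be measured in the Manhattan metric. We call the four sets
$$X_<:=\{i\mid x_i<x_0\},\quad X_>:=\{i\mid x_i>x_0\},\quad Y_<:=\{i\mid y_i<y_0\},\quad Y_>:=\{i\mid y_i>y_0\}$$
the *half-planes*.

**Lemma 2.1** (Optimality condition; see e.g. [7]). *The point $P_0$ is a 1-median for weights $z\ge0$ if and only if*
$$z(H)\le \tfrac12 z(N)\quad\text{for every half-plane } H. \tag{1}$$

**Proof.** The objective at $(\xi,\eta)$ is the sum of the convex functions $\sum_i z_i|\xi-x_i|$ and $\sum_i z_i|\eta-y_i|$. Hence $P_0$ is a minimizer exactly when the one-sided derivatives at $P_0$ in the four axis directions are nonnegative. The derivative in the direction pointing into $H$ is $z(N\setminus H)-z(H)=z(N)-2z(H)$. □

Among any three half-planes, two are opposite and therefore disjoint. This gives the only other geometric fact that we need:

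(∗) *For nonnegative weights, at most two half-planes each carry more than half of the total weight.*

Fix a half-plane $A$ for which $w(A)$ is largest. If $w(A)\le \frac12w(N)$, then $w$ is feasible at cost $0$ and hence optimal. So assume $w(A)>\frac12w(N)$. The algorithm lowers weights inside $A$ and raises weights outside $A$. Accordingly, we define the direction, unit cost and capacity of customer $i$ by
$$(\sigma_i,r_i,u_i):=\begin{cases}(-1,\ d_i,\ w_i-\underline w_i)&\text{if } i\in A,\\ (+1,\ c_i,\ \bar w_i-w_i)&\text{if } i\notin A.\end{cases} \tag{2}$$
Number the customers so that $r_1\le\dots\le r_n$.

Let $v$ denote the current weights, with $v=w$ at the start. We keep track of the *optimality gap* $D$ and of the *lead* $b_H$ of $A$ over each half-plane $H$:
$$D:=v(A)-v(N\setminus A),\qquad b_H:=v(A)-v(H).$$
Initially all these numbers are nonnegative. Adding $\sigma_i\delta$ to $v_i$ lowers $D$ by $\delta$. It lowers $b_H$ by $\delta$ if $i$ lies in the symmetric difference $A\triangle H$, and leaves $b_H$ unchanged otherwise. For $i=1,\dots,n$ in turn, *greedy step $i$* sets
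$$\delta_i:=\min\bigl(\{u_i,D\}\cup\{b_H\mid i\in A\triangle H\}\bigr),\qquad v_i:=w_i+\sigma_i\delta_i . \tag{3}$$
Thus $v$ stays within the bounds, while $D$ and the leads stay nonnegative and never increase. In particular, once one of them is zero, it remains zero.

Let $D_k$ be the gap after $k$ steps. The next lemma says that every feasible solution must move the weights of the remaining customers $k+1,\dots,n$ by at least $D_k$ in total.

**Lemma 2.2.** *Let $z$ be feasible and put $t_i:=(\sigma_i(z_i-w_i))^+$. Then*
$$D_k\le\sum_{i>k}t_i\qquad\text{for } k=0,1,\dots,n.$$

**Proof.** We may assume $D_k>0$. Let $v$ be the weights after $k$ steps. Every half-plane with $b_H=0$ then has weight $v(A)>\frac12v(N)$. By (∗), there is at most one such half-plane besides $A$. Call it $B$, and put $B:=A$ if there is none.

Let $Q:=N\setminus(A\triangle B)$. In $v(A)+v(B)-v(N)$ the coefficient of $v_i$ is $+1$ if $i$ lies in both $A$ and $B$, is $-1$ if $i$ lies in neither, and is $0$ otherwise. Using $v(B)=v(A)$, and adding the conditions (1) for $A$ and $B$, we get
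$$D_k=v(A)+v(B)-v(N)=-\sum_{i\in Q}\sigma_iv_i,\qquad 0\ge z(A)+z(B)-z(N)=-\sum_{i\in Q}\sigma_iz_i.$$
Subtraction gives
$$D_k\le\sum_{i\in Q}\sigma_i(z_i-v_i). \tag{4}$$

Consider $i\in Q$ with $i\le k$. In step $i$ the minimum in (3) was not attained by $D$, since the gap is still positive. Nor was it attained by a lead $b_H$ with $i\in A\triangle H$: this lead would now be zero, so $H$ would be $A$ or $B$, whereas $i$ lies in neither $A\triangle A$ nor $A\triangle B$. Hence $\delta_i=u_i$. Since $z$ respects the bounds, it follows that $\sigma_i(z_i-v_i)=\sigma_i(z_i-w_i)-u_i\le0$.

For $i>k$ we have $v_i=w_i$, so $\sigma_i(z_i-v_i)\le t_i$. As all $t_i$ are nonnegative, (4) yields the claim. □

**Lemma 2.3.** *If $D_n>0$, the problem is infeasible. If $D_n=0$, the final weights $v$ are optimal.*

**Proof.** The first assertion is Lemma 2.2 for $k=n$. Let $D_n=0$. Then $v(H)\le v(A)=\frac12v(N)$ for every half-plane $H$, so $v$ is feasible. Moreover, $\sum_{i>k}\delta_i=D_k$. Put $r_0:=0$, so that $r_{k+1}-r_k\ge0$ for $0\le k<n$. For every feasible $z$, summation by parts and Lemma 2.2 give
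$$C(v)=\sum_{i=1}^n r_i\delta_i=\sum_{k=0}^{n-1}(r_{k+1}-r_k)D_k\le\sum_{k=0}^{n-1}(r_{k+1}-r_k)\sum_{i>k}t_i=\sum_{i=1}^n r_it_i\le C(z).\qquad\square$$

The whole procedure reads as follows.

**Algorithm 1.** Greedy algorithm for the Manhattan metric

1. Choose a half-plane $A$ of largest weight. **If** $w(A)\le\frac12w(N)$, **then** return $w$.
2. Define $\sigma_i,r_i,u_i$ by (2) and sort the customers by nondecreasing $r_i$. Set $v:=w$ and compute $D$ and the leads $b_H$.
3. **For** $i=1,\dots,n$, carry out (3), and subtract $\delta_i$ from $D$ and from every $b_H$ with $i\in A\triangle H$.
4. **If** $D=0$, **then** return $v$, **else** report that the problem is infeasible.

Apart from sorting, the algorithm takes $O(n)$ time. Together with Lemma 2.3, this proves the theorem of Burkard, Pleschiutschnig and Zhang.

**Proposition 2.4.** *For nonnegative weight bounds and nonnegative unit costs, Algorithm 1 solves the inverse 1-median problem in the plane with the Manhattan metric in $O(n\log n)$ time.*

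**Remark.** Algorithm 1 is Algorithm 2 of [3] in different notation. For $A=X_<$, the numbers $b_1$ and $b_2$ used there are the leads over $Y_<$ and $Y_>$. The lead over $X_>$ is always at least $D$ and does not affect (3). The six update rules of [3] are then the instances of (3). The two structural lemmas of [3] now become consequences of the theorem. Indeed, if the problem is feasible, the greedy solution is optimal, changes the weights by exactly $D_0$ in total, and moves each weight only in its direction $\sigma_i$.

### 2.1. The planar problem under the $l_\infty$-norm

As in [3], we use the standard change of coordinates [7]. Since $\max(|a|,|b|)=\frac12|a+b|+\frac12|b-a|$, the linear bijection $(x,y)\mapsto\frac12(x+y,\,y-x)$ turns $l_\infty$-distances into Manhattan distances. Applying it to $P_0,\dots,P_n$ gives a Manhattan instance with the same feasible vectors and the same costs.

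**Proposition 2.5.** *For nonnegative weight bounds and nonnegative unit costs, the inverse 1-median problem in the plane with the $l_\infty$-norm is solvable in $O(n\log n)$ time.*

### 2.2. The problem in trees

Let the customers be the vertices of a tree with positive edge lengths, and let $s$ be the prescribed vertex. We may assume $n\ge2$. In place of the half-planes, take the vertex sets of the components that remain when $s$ is deleted. Along a path from $s$ into a component $H$, the median objective is a convex function of the distance travelled, with slope $z(N)-2z(H)$ on the first edge. So (1) again characterizes optimality; this is the criterion of Hua et al. [8] and Goldman [6].

The components are disjoint, so (∗) holds, and Lemmas 2.2 and 2.3 apply without change. Disjointness also gives $b_H\ge D$ for all $H\ne A$. The leads can therefore be omitted from the algorithm, and each greedy step takes constant time. This recovers [3, Proposition 2.3].

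**Proposition 2.6.** *For nonnegative weight bounds and nonnegative unit costs, the greedy algorithm solves the inverse 1-median problem for a vertex of a tree with positive edge lengths in $O(n\log n)$ time.*

### 2.3. Outlook

It was shown in [3] that the greedy algorithm fails in $\mathbb R^3$. In our proof the dimension enters only through (∗), and in $\mathbb R^3$ three half-spaces can each carry more than half of the weight.

**Example.** Let $P_0$ be the origin and let all weights be restricted to $[0,2]$. Place weight $1$ on each unit vector $e_1,e_2,e_3$, and weight $2$ on each of $e_1+e_2$, $e_1+e_3$, $e_2+e_3$. Every positive coordinate half-space has weight $5$ out of $9$. So the gap is $1$, and the greedy steps change the weights by at most $1$ in total. Adding the conditions (1) for these three half-spaces shows that, in a feasible solution, the last three customers together weigh no more than the first three. This requires a total change of at least $3$. Thus the greedy algorithm finds no feasible solution, although giving every customer weight $1$ is feasible.

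On the other hand, Lemmas 2.2 and 2.3 use nothing beyond (1) and (∗). They therefore hold in any location model whose optimality condition has the form (1) for a finite family of sets in which, among any three members, two are disjoint.

## References

[1] E. Afrashteh, B. Alizadeh, F. Baroughi, K.T. Nguyen, Linear time optimal approaches for max-profit inverse 1-median location problems, Asia-Pac. J. Oper. Res. 35 (5) (2018).

[2] R.E. Burkard, M. Galavii, E. Gassner, The inverse Fermat–Weber problem, European J. Oper. Res. 206 (2010) 11–17.

[3] R.E. Burkard, C. Pleschiutschnig, J. Zhang, Inverse median problems, Discrete Optim. 1 (2004) 23–39.

[4] J. Edmonds, Matroids and the greedy algorithm, Math. Programming 1 (1971) 127–136.

[5] M. Galavii, The inverse 1-median problem on a tree and on a path, Electron. Notes Discrete Math. 36 (2010) 1241–1248.

[6] A.J. Goldman, Optimal center location in simple networks, Transportation Sci. 5 (1971) 212–221.

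[7] H.W. Hamacher, Mathematische Lösungsverfahren für planare Standortprobleme, Vieweg, Braunschweig/Wiesbaden, 1995.

[8] L.K. Hua et al., Applications of mathematical models to wheat harvesting, Acta Math. Sinica 11 (1961) 63–75 (in Chinese); English translation in Chinese Math. 2 (1962) 77–91.

[9] N. Megiddo, Linear programming in linear time when the dimension is fixed, J. ACM 31 (1984) 114–127.

[10] N. Megiddo, A. Tamir, Linear time algorithms for some separable quadratic programming problems, Oper. Res. Lett. 13 (1993) 203–211.
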